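# Two-Sided Sasvi: Tight Path Length Bounds for Lasso-like Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The regularization path of Lasso can have exponentially many linear pieces. In this paper, we ask how far the fitted vector travels along the path. We first prove that, for least squares with any norm penalty, the Euclidean length of the path is at most $\sqrt{2\pi\operatorname{rank}(X)}\,\|y\|$. This bound does not depend on the norm, the conditioning of the design, or the range of the hyper-parameter, and it is tight up to the factor $\sqrt{2\pi}$. We then show that it is due to the symmetry of the penalty. For Lasso-like penalties with $g(-\beta)\le Ag(\beta)$ and $n\ge3$ samples, the worst-case length has order $\sqrt{n\log(2A)}\,\|y\|$. For the non-negative Lasso, it is unbounded with three samples and can be exponential in the number of features. As an application, we bound the number of solutions that Dynamic Sasvi needs to screen the entire path.

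## 1. Introduction

Lasso (Tibshirani, 1996), group Lasso (Yuan & Lin, 2006), and related estimators are usually computed for many values of a hyper-parameter $\lambda$. As $\lambda$ decreases, the fitted vector traces a curve. The dual solution, which is the residual, traces a congruent one. Safe screening rules (El Ghaoui et al., 2010; Liu et al., 2014; Fercoq et al., 2015) follow the latter curve with small regions, so it is natural to ask how long it is.

The complexity of the path has mostly been measured in other ways. The number of linear pieces can be exponential for the support vector machine (Gärtner et al., 2012) and for Lasso (Mairal & Yu, 2012). Approximate paths need far fewer pieces, with bounds that depend on the range of $\lambda$ (Mairal & Yu, 2012; Ndiaye et al., 2019). Bungert & Burger (2019) proved bounded variation and Lipschitz estimates for one-homogeneous penalties, with constants that depend on the instance. For a general convex penalty, the path can have infinite length even in the plane (Torralba, 1996; Bolte & Pauwels, 2020). To our knowledge, no bound in terms of the dimension alone was known for the length of the Lasso path.

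In this paper, we study this question for the *Lasso-like* problems of Yamada & Yamada (2021). They introduced this class to treat norm penalties and the non-negative Lasso together, and their Dynamic Sasvi region has the same form for both. We show that the paths of the two are very different. Dynamic Sasvi associates a safe half-space with every primal vector, so it can be applied both to a solution and to its negative. For a norm, the two half-spaces form a slab that contains the rest of the dual path and shrinks with $\lambda$. Movements at distant values of $\lambda$ are therefore nearly orthogonal, and the dimension limits their number. For the non-negative Lasso, one side of the slab is missing.

**Contribution:** Our results are the following.

- For every norm penalty, the length of the path is at most $\sqrt{2\pi\operatorname{rank}(X)}\,\|y\|$ (Theorem 5). The same proof bounds the length of the gradient flow of any norm (Appendix B).
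- For penalties with asymmetry $A$, we determine the worst-case length up to an absolute constant (Theorems 6 and 7).
- For the non-negative Lasso with $n\ge3$ samples and $d\ge\max(n,36)$ features, the worst-case length is $(2d/n)^{\Theta(n)}\|y\|$ (Theorem 8 and Corollary 9).
- For every norm, $O(1+\sqrt{\operatorname{rank}(X)}\,\|y\|/\epsilon)$ solutions give Dynamic Sasvi regions of radius $\epsilon$ for all $\lambda>0$ (Theorem 10).

## 2. Preliminary

In this section, we define the path and collect its basic properties.

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\log$ for the natural logarithm, and $x_j$ for a column of $X$. The length of a curve is the supremum of the lengths of its inscribed polygons. Integrals without limits are over $\mathbb R$. For a weight $w\ge0$, let $\|\phi\|_w^2:=\int\phi^2w$. Let $\mathcal F$ be the space of bounded continuous functions $\phi:\mathbb R\to\mathbb R$ that are piecewise affine with finitely many pieces. The derivative of such a function has compact support.

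### 2.2. Problem Formulation

Given $X\in\mathbb R^{n\times d}$, $y\in\mathbb R^n$, and $\lambda>0$, we consider the Lasso-like problem

$$
\underset{\beta\in\mathbb R^d}{\text{minimize}}\quad P_\lambda(\beta):=\tfrac12\|y-X\beta\|^2+\lambda g(\beta). \tag{1}
$$

Here $g:\mathbb R^d\to[0,\infty]$ is lower semicontinuous and convex, vanishes exactly at $0$, and satisfies $g(k\beta)=kg(\beta)$ for $k>0$. Such a function is bounded below by a positive multiple of $\|\cdot\|$. Hence a solution $\hat\beta_\lambda$ exists, and it is zero for large $\lambda$. The solution need not be unique, but strict convexity of the loss implies that

$$
\mu_\lambda:=X\hat\beta_\lambda,\qquad r_\lambda:=y-\mu_\lambda,\qquad G(\lambda):=g(\hat\beta_\lambda)
$$

are unique. We call $(\mu_\lambda)_{\lambda>0}$ the *path* and denote its length by $L$. Let $m$ be the dimension of its linear span, so that $m\le\operatorname{rank}(X)\le\min(n,d)$. We exclude the trivial case $m=0$.

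For $1\le A<\infty$, we say that $g$ has *asymmetry at most $A$* if $g(-\beta)\le Ag(\beta)$ for all $\beta$. Norms satisfy this with $A=1$. Another example is

$$
g_A(\beta):=\sum_j\max(\beta_j,-A\beta_j).
$$

The penalty $g_1$ gives Lasso. The limit $g_\infty$, which equals $\mathbf 1^\top\beta$ for $\beta\ge0$ and $\infty$ otherwise, gives the non-negative Lasso.

### 2.3. Dual Problem

Let $C:=\{\theta\mid\theta^\top X\beta\le g(\beta)\text{ for all }\beta\}$. By the subgradient condition, $\beta$ solves Eq. (1) if and only if $r=y-X\beta$ satisfies

$$
r\in\lambda C\quad\text{and}\quad r^\top X\beta=\lambda g(\beta). \tag{2}
$$

In particular, $r_\lambda$ is the projection of $y$ onto $\lambda C$. For $\tilde\beta\in\operatorname{dom}(g)$ and $\tilde\theta\in\lambda C$, it therefore lies in the Dynamic Sasvi region (Yamada & Yamada, 2021)

$$
\mathcal R^{\rm DS}_\lambda(\tilde\beta,\tilde\theta):=\{\theta\mid(y-\theta)^\top(\tilde\theta-\theta)\le0,\ \ \theta^\top X\tilde\beta\le\lambda g(\tilde\beta)\}. \tag{3}
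$$

### 2.4. Relationship of Safe Half-Spaces and the Path

The half-space in Eq. (3) with $\lambda=a$ and $\tilde\beta=\hat\beta_b$ gives

$$
r_a^\top\mu_b\le aG(b)\quad\text{for all }a,b>0,\text{ with equality if }a=b. \tag{4}
$$

Parts (a)–(c) below are standard consequences. Part (d) also uses $\tilde\beta=-\hat\beta_b$.

**Proposition 1.** *Let $0<a\le b$.*

*(a) $\|\mu_a-\mu_b\|^2\le(b-a)(G(a)-G(b))$. Moreover, $G$ is nonincreasing, and $G$ and $\mu$ are continuous.*

*(b) $\|\mu_a\|^2=2\int_a^\infty G\le\|y\|^2$.*

*(c) $\|\mu_a-\mu_b\|^2\le\|\mu_a\|^2-\|\mu_b\|^2$, and the limit $\mu_0:=\lim_{\lambda\downarrow0}\mu_\lambda$ exists.*

*(d) If $g$ has asymmetry at most $A$, then*

$$
-A\,aG(b)\le\mu_b^\top(\mu_0-\mu_a)\le aG(b),
$$

*with equality on the right if $a=b$.*

**(Proof)** (a) Expand $(\mu_a-\mu_b)^\top(r_b-r_a)$ and apply Eq. (4). The resulting inequality shows that $G$ is monotone, hence locally bounded, and then that $\mu$ is continuous. So is $G(\lambda)=r_\lambda^\top\mu_\lambda/\lambda$.

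(b) The function $\lambda\mapsto\min P_\lambda$ is nonnegative and concave, with supergradient $G(\lambda)$. By Eq. (2), it equals $\frac12\|y\|^2-\frac12\|\mu_\lambda\|^2$. Integrating from $a$ to $\infty$ gives the claim.

(c) Eq. (4) gives $\mu_b^\top(\mu_a-\mu_b)=\mu_b^\top(r_b-r_a)\ge0$, which is the stated inequality. Together with (b), it shows that $\mu_\lambda$ is Cauchy as $\lambda\downarrow0$.

(d) We have $-r_a^\top\mu_b\le ag(-\hat\beta_b)\le AaG(b)$. Letting $a\downarrow0$ here and in Eq. (4) gives $(y-\mu_0)^\top\mu_b=0$. Hence $r_a^\top\mu_b=\mu_b^\top(\mu_0-\mu_a)$. □

## 3. General Framework for Bounding Path Length

Our framework has three steps. We bound $L$ by a scalar integral, compute the norms of weighted sums of increments of the path, and apply a dimension count to these sums.

**Lemma 2.** *For every Lasso-like problem,*

$$
L\le J:=\int_0^\infty\sqrt{G(\lambda)/\lambda}\;d\lambda .
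$$

**(Proof)** Let $u(x):=\sqrt{G(x^2)}$. This function is continuous and nonincreasing, and $J=2\int_0^\infty u$. For $0<x<x'$, put $\Delta x=x'-x$ and $\Delta u=u(x)-u(x')$. Let $\bar x$ and $\bar u$ be the averages of the two endpoint values. Proposition 1(a) gives

$$
\|\mu_{x^2}-\mu_{x'^2}\|\le2\sqrt{(\bar u\,\Delta x)(\bar x\,\Delta u)}\le\bar u\,\Delta x+\bar x\,\Delta u=2\bar u\,\Delta x+xu(x)-x'u(x').
$$

We sum over a partition of $[x_0,x_1]\subset(0,\infty)$ and refine it. The length of this part of the path is at most $2\int_{x_0}^{x_1}u+x_0u(x_0)$. This is at most $J$ because $x_0u(x_0)\le\int_0^{x_0}u$. □

We now change to the time $t=-\log\lambda$ and define

$$
\mu(t):=\mu_{e^{-t}},\qquad p(t):=e^{-t}G(e^{-t}),\qquad\Gamma(s,t):=\mu(s)^\top(\mu_0-\mu(t)).
$$

By Proposition 1,

$$
J=\int\sqrt p,\qquad\|\mu(t)\|^2=2\int_{-\infty}^tp,\qquad p(t)\ge e^{-(t-s)}p(s)\quad(s\le t). \tag{5}
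$$

If $g$ has asymmetry at most $A$, we also have

$$
-Ae^{-(t-s)}p(s)\le\Gamma(s,t)\le e^{-(t-s)}p(s)\quad(s\le t),\qquad\Gamma(t,t)=p(t). \tag{6}
$$

For $\phi\in\mathcal F$, let

$$
\Phi\phi:=\phi(+\infty)\mu_0-\int\phi'(t)\mu(t)\,dt .
$$

This is $\int\phi\,d\mu$ after integration by parts. Such sums serve as filters in nonlinear spectral decompositions (Burger et al., 2016). The map $\Phi$ is linear, and its values lie in the $m$-dimensional span of the path.

**Theorem 3.** *For every $\phi\in\mathcal F$,*

$$
\|\Phi\phi\|^2=2\|\phi\|_p^2-2\int\phi(t)\phi'(t)\Gamma(t,t)\,dt-2\iint_{s<t}\phi'(s)\phi'(t)\Gamma(s,t)\,ds\,dt .
$$

**(Proof)** Let $W(t):=\phi(t)\mu_0-\int_{-\infty}^t\phi'\mu$. It equals $\phi(-\infty)\mu_0$ near $-\infty$ and $\Phi\phi$ near $+\infty$, and $W'=\phi'\,(\mu_0-\mu)$. Put $R(t):=2\int_t^\infty p$. By Eq. (5),

$$
\mu_0^\top(\mu_0-\mu(t))=\|\mu_0\|^2-\|\mu(t)\|^2-\Gamma(t,t)=R(t)-\Gamma(t,t).
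$$

Therefore

$$
\frac{d}{dt}\|W\|^2=(\phi^2)'R-2\phi\phi'\,\Gamma(t,t)-2\phi'(t)\int_{-\infty}^t\phi'(s)\Gamma(s,t)\,ds .
$$

Integrate over $\mathbb R$ and use $\phi(-\infty)^2\|\mu_0\|^2+\int(\phi^2)'R=2\int\phi^2p$. □

If $\Gamma$ decays away from the diagonal, Theorem 3 shows that $\Phi$ cannot vanish on a slowly varying function. The next theorem turns this property into an integral bound.

**Theorem 4.** *Let $w\ge0$ be continuous and integrable, and let $\sigma>0$. Assume that $\Phi\phi\ne0$ for every $\phi\in\mathcal F$ with $\|\phi\|_w>\sigma\|\phi'\|_w$. Then*

$$
\Big(\int\sqrt w\Big)^2\le2\pi\sigma m\int w .
$$

**(Proof)** Fix $\tau>\sigma$ and a compact interval $I_0$. For a subinterval $I$, define its variance by

$$
v(I):=\min_{c\in\mathbb R}\frac{\int_I(t-c)^2w(t)\,dt}{\int_Iw},
$$

and let $v(I):=0$ if $\int_Iw=0$. The variance is at most the squared diameter of $\{t\in I\mid w(t)>0\}$. It is therefore continuous in the right endpoint of $I$, including at the point where the mass becomes positive.

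Moving through $I_0$ from left to right, we close an interval whenever its variance reaches $\tau^2$. Each such interval has length at least $\tau$. We obtain consecutive intervals $I_1,\dots,I_q$ of variance $\tau^2$ and a possibly empty remainder of smaller variance.

We claim that $q+1\le m$. This is clear if $q=0$. Otherwise, consider the functions in $\mathcal F$ that are affine on each of $I_1,\dots,I_q$ and constant on either side of their union. They form a space of dimension $q+1$. For such a function, the definition of $v$ gives $\int_{I_j}\phi^2w\ge\tau^2\int_{I_j}\phi'^2w$, and hence $\|\phi\|_w\ge\tau\|\phi'\|_w$. If $\phi\ne0$, then $\phi$ has at most one zero on some $I_j$, so $\|\phi\|_w>0$. Thus $\|\phi\|_w>\sigma\|\phi'\|_w$. By assumption, $\Phi$ is injective on this space, which proves the claim.

We have divided $I_0$ into at most $m$ intervals of variance at most $\tau^2$. On each of them, with $c$ the minimizer above, the Cauchy–Schwarz inequality gives

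$$
\Big(\int_I\sqrt w\Big)^2\le\int_I\big(\tau^2+(t-c)^2\big)w\,dt\cdot\int\frac{dt}{\tau^2+(t-c)^2}\le2\pi\tau\int_Iw .
$$

A second application gives $(\int_{I_0}\sqrt w)^2\le2\pi\tau m\int w$. Finally, let $I_0\uparrow\mathbb R$ and $\tau\downarrow\sigma$. □

The last display is Hardy's (1936) proof of Carlson's inequality. The dimension count follows the familiar min–max method of counting eigenvalues.

## 4. Path Length for Lasso-like Problem

In this section, we apply the framework to norms and asymmetric penalties. We then show that the non-negative Lasso admits no comparable bound.

### 4.1. Norm-regularized least squares

**Theorem 5.** *If $g$ is a norm, then for every $X$ and $y$,*

$$
L\le J\le\sqrt{2\pi m}\,\|\mu_0\|\le\sqrt{2\pi\operatorname{rank}(X)}\,\|y\| .
$$

*For Lasso with $n=d$, the supremum of $L/\|y\|$ is at least $\sqrt n$.*

**(Proof)** By Eqs. (5) and (6) with $A=1$,

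$$
|\Gamma(s,t)|\le e^{-(t-s)}p(s)\le e^{-(t-s)/2}\sqrt{p(s)p(t)}\qquad(s\le t).
$$

Because $\int_0^\infty e^{-u/2}du=2$, Young's convolution inequality bounds the absolute value of the double integral in Theorem 3 by $2\|\phi'\|_p^2$. The single integral is at most $\|\phi\|_p\|\phi'\|_p$ in absolute value. Hence

$$
\|\Phi\phi\|^2\ge2\|\phi\|_p^2-2\|\phi\|_p\|\phi'\|_p-4\|\phi'\|_p^2=2\big(\|\phi\|_p-2\|\phi'\|_p\big)\big(\|\phi\|_p+\|\phi'\|_p\big).
$$

Theorem 4 applies with $w=p$ and $\sigma=2$. Since $\int p=\frac12\|\mu_0\|^2$, it gives $J^2\le2\pi m\|\mu_0\|^2$.

For the lower bound, take $y=\mathbf 1$ and $X=\operatorname{diag}(\gamma,\gamma^2,\dots,\gamma^n)$ with $\gamma>1$. The $j$th coordinate of $\mu_\lambda$ is $\max(0,1-\lambda/\gamma^j)$, and it changes by $1-1/\gamma$ on $[\gamma^{j-1},\gamma^j]$. Thus $L\ge(1-1/\gamma)\sqrt n\,\|y\|$. Let $\gamma\to\infty$. □

For example, the Lasso paths of Mairal & Yu (2012) have $(3^d+1)/2$ pieces, but their length is at most $\sqrt{2\pi d}\,\|y\|$. The theorem also covers paths that are not piecewise linear, such as those of group Lasso and the nuclear norm.

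### 4.2. Asymmetric penalties

For general $A$, the lower side of the slab in Eq. (6) becomes narrow only after a delay of about $\log A$. We handle this by smoothing $p$ over that time scale.

**Theorem 6.** *If $g$ has asymmetry at most $A$, then*

$$
L\le J\le5\sqrt{m(2+\log A)}\,\|\mu_0\| .
$$

The dependence on the dimension and on $A$ is jointly optimal.

**Theorem 7.** *For every $n\ge3$ and $1\le A<\infty$, there is a problem with $n$ samples, $y\neq0$, and penalty $g_A$ such that*

$$
L\ge\tfrac1{25}\sqrt{n(2+\log A)}\,\|y\| .
$$

Both proofs are in the Appendix.

### 4.3. Non-negative Lasso

The example in Theorem 7 is built from a zigzag in $\mathbb R^3$ with $N$ steps of size about $1/\sqrt N$, and it uses one feature per step. For the non-negative Lasso, $N$ is unrestricted. Moreover, the same zigzag can be produced with only $O(\log N)$ samples and features.

**Theorem 8.** *Let $g=g_\infty$.*

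*(a) For every $X$ and $y$, we have $L\le\big(\sum_{j\le\operatorname{rank}(X)}\binom dj\big)^{1/2}\|y\|\le2^{d/2}\|y\|$.*

*(b) For all integers $\ell,b\ge1$, there is a problem with $n=4\ell-1$, $d=4b\ell$, and $\|y\|=1$ such that $L\ge\frac25b^{\ell/2}$.*

The proof is in the Appendix. With $\ell=1$, we obtain length $\sqrt d/5$ using three samples. With $b=3$, we obtain length $\frac25\,3^{d/24}$.

**Corollary 9.** *For $n\ge3$ and $d\ge\max(n,36)$, the supremum of $L/\|y\|$ over non-negative Lasso problems is $(2d/n)^{\Theta(n)}$, with absolute implied constants.*

**(Proof)** The sum in Theorem 8(a) is at most $(ed/n)^n$. For the lower bound, take $\ell=\min(\lfloor(n+1)/4\rfloor,\lfloor d/12\rfloor)$ and $b=\lfloor d/(4\ell)\rfloor$, and pad the data with zeros. Then $\ell\ge n/24$, $b\ge\max(3,\lfloor d/(n+1)\rfloor)$, and $b^\ell\ge9$. These inequalities give $\log(\frac25b^{\ell/2})=\Omega(n\log(2d/n))$. □

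On the same data, ordinary Lasso has length at most $\sqrt{2\pi n}\,\|y\|$. Hence a sign constraint can make the path exponentially longer. Every Lasso path is a non-negative Lasso path for the design $[X,-X]$. In contrast, a sufficiently long example from Theorem 8 is not the path of any norm-regularized problem, because the bound in Theorem 5 depends only on the span and the endpoint of the path.

Normalizing the columns does not remove these examples. For $R\ge\max_j\|x_j\|$, append a zero to $y$ and replace each $x_j$ by the two columns $(x_j,\pm\sqrt{R^2-\|x_j\|^2})$. Merging the two coefficients of each pair does not increase the objective, and splitting a coefficient equally preserves it. The path is therefore unchanged.

### 4.4. Comparison to other length bounds

The closest earlier results concern gradient flow. Gupta et al. (2021) proved that its worst-case length, relative to the initial distance, has order $\min(\sqrt n,\sqrt{\log\kappa})$ for quadratics with condition number $\kappa$. They also obtained the order $\sqrt n$ for separable quasiconvex functions. Our diagonal example uses the same idea of separated scales. Both of their classes decompose along orthogonal coordinates, whereas a general norm does not. For gradient flows of general convex functions, Manselli & Pucci (1991) proved the bound $2^{O(n\log n)}$. Hastie et al. (2007) studied the $\ell_1$ arc length of the coefficient path, which is a different quantity.

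On a fixed range $[a,b]$ of $\lambda$, a routine energy estimate applies to every Lasso-like problem. For a partition of this range, Proposition 1(a) gives

$$
\sum\|\Delta\mu\|\le\Big(\sum\Delta\lambda/\lambda\Big)^{1/2}\Big(\sum\lambda|\Delta G|\Big)^{1/2},
$$

where $\lambda$ is the lower endpoint of each step. The last sum is at most $\int_0^\infty G$, so this part of the path has length at most $\|y\|\sqrt{\log(b/a)/2}$. Long paths thus require very wide ranges of $\lambda$, and our examples should be read as worst cases. This estimate diverges as $a\downarrow0$ and does not distinguish norms from the non-negative Lasso. Theorems 5–8 show when the range can be replaced by the dimension.

## 5. Application to Screening of the Path

The quantity $J$ also bounds the number of solutions that Dynamic Sasvi needs. Let $\lambda_{\max}$ be the smallest $\lambda$ with $\mu_\lambda=0$, and let $r_0:=y-\mu_0$.

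**Theorem 10.** *Assume $J<\infty$ and let $\epsilon>0$. There is a grid $\lambda_{\max}=\lambda_0>\dots>\lambda_K=0$ with $K\le1+J/\epsilon$ and the following property. For consecutive grid values $a<b$ and $\kappa\in[0,1)$, put*

$$
\lambda=(1-\kappa)b+\kappa a,\qquad\tilde\theta=(1-\kappa)r_b+\kappa r_a .
$$

*Then $\tilde\theta\in\lambda C$, and $\mathcal R^{\rm DS}_\lambda(\hat\beta_b,\tilde\theta)$ lies in the ball of radius $\epsilon$ centered at $(r_a+r_b)/2$.*

The proof is in the Appendix. For a norm, we obtain $K\le1+\sqrt{2\pi m}\,\|y\|/\epsilon$ with no lower cutoff on $\lambda$. This counts exact solutions and is not a bound on running time.

Conversely, suppose that a method divides $(0,\infty)$ into $K$ intervals and encloses the dual path on each of them in a ball of radius $\epsilon$. If the path has $H$ linear pieces, the common refinement has at most $K+H$ straight pieces, each of length at most $2\epsilon$. Hence $K\ge L/(2\epsilon)-H$. As $\epsilon\downarrow0$, the bound for norms is therefore optimal in the worst case up to an absolute constant. For the non-negative Lasso, the coefficient of $1/\epsilon$ can be exponential in $d$ for every such method.

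## 6. Conclusion

We determined the worst-case order of the path length for norm-regularized least squares and for Lasso-like penalties of bounded asymmetry. The upper bounds come from using the Dynamic Sasvi half-space on both sides of a solution. When one side is absent, as in the non-negative Lasso, the path can be exponentially long. Two constants remain undetermined. The best constant in Theorem 5 lies between $1$ and $\sqrt{2\pi}$, and the base of the exponential growth in $d$ lies between $3^{1/24}$ and $\sqrt2$.

## A. Proof of Theorems

### A.1. Proof of Theorem 6

**(Proof)** Let $T:=2+\log A\ge2$ and

$$
w(t):=\frac1{2T}\int e^{-|t-v|/T}p(v)\,dv .
$$

Then $\int w=\int p$, and Jensen's inequality gives $\int\sqrt p\le\int\sqrt w$. Moreover, $w-T^2w''=p$ and $|w'|\le w/T$, and both $w$ and $w'$ vanish at $\pm\infty$. Restricting the integral to $v\ge t$ and using Eq. (5), we obtain

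$$
p(t)\le2(T+1)w(t)\le3Tw(t). \tag{7}
$$

We first bound $\Gamma$. Let $u=t-s\ge0$. Since $\Gamma(s,s)\ge0$,

$$
\Gamma(s,t)\ge-\mu(s)^\top(\mu(t)-\mu(s))\ge-\tfrac12\big(\|\mu(t)\|^2-\|\mu(s)\|^2\big)=-\int_s^tp .
$$

If $u>2T$, then $Ae^{-u}\le e^{-u/2}$. Together with Eq. (6), these facts give

$$
|\Gamma(s,t)|\le e^{-u/2}p(s)+\mathbf 1_{\{u\le2T\}}\int_s^tp .
$$

By Eq. (7) and $|w'|\le w/2$, we have $p(s)\le3Te^{u/4}\sqrt{w(s)w(t)}$. The Cauchy–Schwarz inequality, applied to the integrals defining $w(s)$ and $w(t)$ restricted to $[s,t]$, gives $\int_s^tp\le2Te^{u/(2T)}\sqrt{w(s)w(t)}$. Hence

$$
|\Gamma(s,t)|\le\Big(3Te^{-u/4}+2Te^{u/(2T)}\mathbf 1_{\{u\le2T\}}\Big)\sqrt{w(s)w(t)} .
$$

The integral of the factor in parentheses over $u\ge0$ is $12T+4(e-1)T^2\le13T^2$. Theorem 3, Young's convolution inequality, and $2|\phi\phi'|\le\phi^2+\phi'^2$ now give

$$
\|\Phi\phi\|^2\ge\|\phi\|_p^2-\|\phi'\|_p^2-26T^2\|\phi'\|_w^2 .
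$$

By Eq. (7), $\|\phi'\|_p^2\le2T^2\|\phi'\|_w^2$. Integration by parts gives

$$
\|\phi\|_p^2=\|\phi\|_w^2+2T^2\int\phi\phi'w'\ge\|\phi\|_w^2-2T\|\phi\|_w\|\phi'\|_w .
$$

Consequently,

$$
\|\Phi\phi\|^2\ge\|\phi\|_w^2-2T\|\phi\|_w\|\phi'\|_w-28T^2\|\phi'\|_w^2,
$$

which is positive if $\|\phi\|_w>7T\|\phi'\|_w$. Theorem 4 with $\sigma=7T$ yields $J^2\le7\pi Tm\|\mu_0\|^2\le25Tm\|\mu_0\|^2$. □

### A.2. Proof of Theorem 7

We construct a zigzag whose steps are much larger than its progress per step. This mechanism also underlies the infinite Tikhonov paths of Torralba (1996) and Bolte & Pauwels (2020). Here we need a homogeneous, quantitative, and self-similar version.

Fix an integer $N\ge1$. Let $\rho:=1-\frac1{3N}$ and $y^\circ:=(1,0,0)$. For integers $k\ge0$, define

$$
v_k:=\Big(\sqrt{\tfrac{1+\rho}2},\ (-1)^k\sqrt{\tfrac{1-\rho}2}\Big),\qquad q_k:=(1,\rho^{3k}v_k),\qquad\nu_k:=(\rho^{3k-1},-v_k),
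$$

$$
z_k:=\frac1{1+\rho^{6k-1}},\qquad\zeta_k:=z_kq_k,\qquad\zeta_{-1}:=0 .
$$

The points $\zeta_k\in\mathbb R^3$ will be the fitted vectors.

**Lemma 11.** *The following hold.*

*(a) $y^\circ-\zeta_k=z_k\rho^{3k}\nu_k$ and $\nu_k^\top q_k=\rho^{3k-1}(1-\rho)$. Hence $(y^\circ-\zeta_k)^\top q_k=(1-\rho)(1-z_k)$ is positive and strictly decreasing in $k$.*

*(b) If $l<k$, then $-1\le\nu_k^\top q_l<0$. If $l\ge k$, then $1\le\nu_k^\top q_l/\nu_k^\top q_k\le5^{l-k}$.*

*(c) If $0\le k<N$, then $\nu_k^\top q_k\ge1/(9N)$ and $\|\zeta_k-\zeta_{k-1}\|\ge0.24/\sqrt N$.*

**(Proof)** Part (a) follows by substitution.

For (b), we have $\nu_k^\top q_l=\rho^{3k-1}-\rho^{3l}v_k^\top v_l$ and $v_k^\top v_l\in\{1,\rho\}$. If $l<k$, this lies between $-1$ and $\rho^{3k-1}-\rho^{3k-2}<0$. If $l=k+j$ with $j\ge1$, it is at least $\nu_k^\top q_k$ and at most

$$
\rho^{3k-1}(1-\rho^{3j+2})\le(3j+2)\,\nu_k^\top q_k\le5^j\,\nu_k^\top q_k .
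$$

For (c), the first claim follows from $\rho^{3N-1}\ge1/e$. Put $x=\rho^{3k}\in[1/e,1]$. Then $z_k\rho^{3k}\ge(1/x+3x/2)^{-1}\ge0.3$. Thus the third coordinates of $\zeta_0,\dots,\zeta_{N-1}$ alternate in sign and have absolute value at least $0.3/\sqrt{6N}$. This proves the second claim for $k\ge1$. For $k=0$, we use $\|\zeta_0\|\ge z_0\ge0.4$. □

**(Proof of Theorem 7)** Let $N:=1+\lfloor\log A/\log90\rfloor$. Let $X^\circ\in\mathbb R^{3\times N}$ have columns $x_l:=5^{-l}q_l$ for $0\le l<N$, and put $\lambda_k:=(y^\circ-\zeta_k)^\top x_k$. By Lemma 11(a), these values are positive and decreasing, and

$$
\frac{(y^\circ-\zeta_k)^\top x_l}{\lambda_k}=5^{k-l}\,\frac{\nu_k^\top q_l}{\nu_k^\top q_k}.
$$

For $l\ge k$, this ratio is in $(0,1]$. For $l<k$, which requires $N\ge2$, it is negative and at least $-9N5^{N-1}\ge-90^{N-1}\ge-A$.

For the penalty $g_A$, we have $C=\{\theta\mid-A\le x_l^\top\theta\le1\text{ for all }l\}$. Hence the vector whose only nonzero entry is $\beta_k=5^kz_k$ satisfies Eq. (2) at $\lambda_k$. The path therefore visits $\zeta_{-1},\zeta_0,\dots,\zeta_{N-1}$ in order while $\lambda$ decreases through a compact interval $\Lambda\subset(0,\infty)$. Its length on $\Lambda$ is at least $0.24\sqrt N$.

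Now let $b:=\lfloor n/3\rfloor$, $X:=\operatorname{diag}(\gamma X^\circ,\dots,\gamma^bX^\circ)$, and $y:=(y^\circ,\dots,y^\circ)$, padded with zero rows. The $j$th block makes the above movement for $\lambda\in\gamma^j\Lambda$. These intervals are disjoint for large $\gamma$, so

$$
L\ge0.24\,b\sqrt N=0.24\sqrt{bN}\,\|y\|.
$$

Finally, $b\ge n/5$ and $N\ge\max(1,\frac{\log A}{4.5})\ge\frac{2+\log A}{6.5}$, and $0.24/\sqrt{32.5}>1/25$. □

### A.3. Proof of Theorem 8

**Proof of the upper bound:**

**(Proof)** For each $\lambda$, an optimal vertex of $\min\{\mathbf 1^\top\beta\mid\beta\ge0,\ X\beta=\mu_\lambda\}$ is a solution with at most $\operatorname{rank}(X)$ nonzero entries. For an index set $I$ of at most this size, consider the pairs $(\lambda,\beta)$ such that $\beta\ge0$ is supported in $I$ and $X^\top(y-X\beta)\le\lambda\mathbf 1$, with equality on $I$. These conditions are linear and imply Eq. (2). The corresponding values of $\lambda$ therefore form an interval on which $\mu_\lambda$ is affine.

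These intervals cover $(0,\infty)$, so the path has at most $\sum_{j\le\operatorname{rank}(X)}\binom dj$ linear pieces. By Proposition 1(b) and (c), the squared lengths of the pieces sum to at most $\|y\|^2$. The Cauchy–Schwarz inequality completes the proof. □

**Proof of the lower bound:**

We use the vectors of Section A.2 with $N:=4b^\ell$. We encode them in a projection of a cone with few variables, in the spirit of the logarithmic-size descriptions of regular polygons (Ben-Tal & Nemirovski, 2001; Kaibel & Pashkovich, 2011). Those descriptions use reflections, whereas ours uses a separation of scales.

We say that a cone $\mathcal K\subset\mathbb R^3\times\mathbb R$ has *format* $(d,h)$ if

$$
\mathcal K=\{(B\beta,c^\top\beta)\mid\beta\ge0,\ Z\beta=0\}
$$

for some $B\in\mathbb R^{3\times d}$, $Z\in\mathbb R^{h\times d}$, and $c\in\mathbb R^d$ with $c\ge0$. We say that it *carries $M$ points* if there are $f_0,\dots,f_{M-1}>0$ such that, for every $k<M$, we have $(q_k,f_k)\in\mathcal K$ and

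$$
F_k(q,f):=\frac{\nu_k^\top q_k}{f_k}\,f-\nu_k^\top q\ge0\quad\text{on }\mathcal K .
$$

**Lemma 12.** *If a cone of format $(d,h)$ carries $M$ points, then some cone of format $(d+4b,h+4)$ carries $bM$ points.*

**(Proof)** Let $\mathcal K$ be the given cone, and let $Q:=\operatorname{diag}(1,\rho^3,-\rho^3)$. Then $Qq_k=q_{k+1}$ and $Q^{-1}\nu_k=\rho^{-3}\nu_{k+1}$. Let $S:=\operatorname{diag}(Q^M,E)$, where $E>0$ is chosen below. For $k<M$ and $0\le i<b$, define $f_{k+iM}:=E^if_k$, and define $F_{k+iM}$ by the formula above. Then

$$
S^i(q_k,f_k)=(q_{k+iM},f_{k+iM}),\qquad F_k\circ S^{-i}=\rho^{-3iM}F_{k+iM}. \tag{8}
$$

Consider the open cone

$$
\Omega:=\{(q,f)\mid y^{\circ\top}q>0,\ -\nu_M^\top q>0,\ -\nu_{M+1}^\top q>0,\ f>0\}.
$$

By Lemma 11(b), it contains $(q_k,f_k)$ for all $k<M$. Since $\nu_j-\nu_{j+2}$ is a positive multiple of $y^\circ$, we have $\nu_j^\top q<0$ on $\Omega$ for every $j\ge M$.

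The four functionals defining $\Omega$ are linearly independent. In the coordinates that they define, $\Omega$ is the open positive orthant. For small $\eta>0$, the columns of $I+\eta\mathbf 1\mathbf 1^\top$ lie in this orthant and generate a cone containing any prescribed finite subset of it. Hence there is a matrix $U\in\mathbb R^{4\times4}$ with columns in $\Omega$ such that $(q_k,f_k)\in U\mathbb R^4_{\ge0}$ for all $k<M$.

We next choose $\alpha>0$ and $E$ so that

$$
F_k(S^ju)\ge\alpha^jF_k(u) \tag{9}
$$

for all $k<M$, $|j|<b$, and columns $u=(q,f)$ of $U$. For $j<0$, Eq. (8) shows that the left side is at least $-\rho^{3jM}\nu_{k-jM}^\top q$. This number is positive and independent of $E$, so these finitely many inequalities hold for a sufficiently large $\alpha$. Fix such an $\alpha$. For $j>0$, the left side tends to $\infty$ with $E$ because $f>0$, so we can fix a sufficiently large $E$. For $j=0$, Eq. (9) is an equality.

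Define

$$
\mathcal K':=\Big\{\sum_{j=0}^{b-1}S^jU\gamma_j\ \Big|\ \gamma_j\in\mathbb R^4_{\ge0},\ \sum_{j=0}^{b-1}\alpha^jU\gamma_j\in\mathcal K\Big\}.
$$

This description adds $4b$ nonnegative variables and the four equations $(B\beta,c^\top\beta)=\sum_j\alpha^jU\gamma_j$. The last row of each $S^jU$ is positive, so $\mathcal K'$ has format $(d+4b,h+4)$.

Taking only $\gamma_i$ nonzero shows that $S^i(q_k,f_k)\in\mathcal K'$. By Eq. (9), every point of $\mathcal K'$ satisfies

$$
F_k\Big(S^{-i}\sum_jS^jU\gamma_j\Big)\ge\alpha^{-i}F_k\Big(\sum_j\alpha^jU\gamma_j\Big)\ge0 .
$$

By Eq. (8), $\mathcal K'$ carries $bM$ points. □

**(Proof of Theorem 8(b))** By Lemma 11(b), the cone generated by $(q_k,5^k)$ for $0\le k<4b$ carries $4b$ points. It has format $(4b,0)$. Applying Lemma 12 a total of $\ell-1$ times gives a cone of format $(4b\ell,4\ell-4)$ that carries $N$ points. Let $B$, $Z$, $c$, and $f_k$ be its data, and put

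$$
\lambda_k:=(y^\circ-\zeta_k)^\top q_k/f_k\qquad(0\le k<N).
$$

The inequality $F_k(q_{k+1},f_{k+1})\ge0$ and Lemma 11(b) give $f_{k+1}\ge f_k$. Hence $\lambda_0>\dots>\lambda_{N-1}>0$ by Lemma 11(a).

Multiplying $F_k\ge0$ by $z_k\rho^{3k}$ shows that

$$
D_k(\beta):=\lambda_kc^\top\beta-(y^\circ-\zeta_k)^\top B\beta\ge0\quad\text{whenever }\beta\ge0\text{ and }Z\beta=0 .
$$

By Farkas' lemma, there is a vector $\pi_k$ with $D_k(\beta)\ge\pi_k^\top Z\beta$ for all $\beta\ge0$. Since the cone contains $z_k(q_k,f_k)$, there is also a vector $\beta^k\ge0$ with $Z\beta^k=0$, $B\beta^k=\zeta_k$, and $D_k(\beta^k)=0$.

For $\eta>0$, consider

$$
\underset{\beta\ge0}{\text{minimize}}\quad\frac12\|y^\circ-B\beta\|^2+\frac1{2\eta^2}\|Z\beta\|^2+\lambda(c+\eta\mathbf 1)^\top\beta .
$$

After rescaling the variables, this is the non-negative Lasso with

$$
X=\begin{pmatrix}B\\ Z/\eta\end{pmatrix}\operatorname{diag}(c+\eta\mathbf 1)^{-1},\qquad y=\begin{pmatrix}y^\circ\\0\end{pmatrix},
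$$

which has $4\ell-1$ samples and $4b\ell$ features. At $\lambda=\lambda_k$, the objective equals a constant plus

$$
\frac12\|B\beta-\zeta_k\|^2+D_k(\beta)+\frac1{2\eta^2}\|Z\beta\|^2+\eta\lambda_k\mathbf 1^\top\beta .
$$

The two middle terms sum to at least $-\eta^2\|\pi_k\|^2/2$, and the last term is nonnegative. Comparing a minimizer $\hat\beta$ with $\beta^k$, we obtain

$$
\|B\hat\beta-\zeta_k\|^2\le2\eta\lambda_k\mathbf 1^\top\beta^k+\eta^2\|\pi_k\|^2 .
$$

Thus the first three coordinates of $\mu_{\lambda_k}$ tend to $\zeta_k$ as $\eta\downarrow0$. The path starts at $0$, so Lemma 11(c) gives $L\ge\sqrt N/5=\frac25b^{\ell/2}$ for sufficiently small $\eta$. □

### A.4. Proof of Theorem 10

**(Proof)** For $0\le a<b$, let $\delta(a,b):=\int_a^b(G(\lambda)-G(b))\,d\lambda$. We first show that the regions in the theorem lie within distance $\sqrt{\delta(a,b)}$ of $(r_a+r_b)/2$.

The inequality $r_a^\top X\beta\le ag(\beta)$ holds on $\operatorname{dom}(g)$, also for $a=0$ by continuity. Hence $\tilde\theta\in\lambda C$. Put $\Delta:=r_b-r_a=\mu_a-\mu_b$ and $\omega:=aG(b)-r_a^\top\mu_b\ge0$. By Proposition 1(b), $\int_a^bG=\frac12\|\Delta\|^2+\mu_b^\top\Delta$, and therefore

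$$
\delta(a,b)=\tfrac12\|\Delta\|^2+\omega .
$$

Let $\theta\in\mathcal R^{\rm DS}_\lambda(\hat\beta_b,\tilde\theta)$. Adding the two inequalities in Eq. (3) gives

$$
(r_b-\theta)^\top(\tilde\theta-\theta)\le\lambda G(b)-\tilde\theta^\top\mu_b=\kappa\omega .
$$

This relaxation is the RYU ball of Tran et al. (2023). With $\xi:=r_b-\theta$, it reads $\|\xi\|^2\le\kappa(\xi^\top\Delta+\omega)$. Hence $\|\xi\|^2\le\xi^\top\Delta+\omega$, which also holds when $\xi=0$. Thus

$$
\|\theta-(r_a+r_b)/2\|^2=\|\xi-\Delta/2\|^2\le\omega+\tfrac14\|\Delta\|^2\le\delta(a,b).
$$

It remains to construct the grid. With $u$ as in Lemma 2, let $\Psi(x):=2\int_0^xu-xu(x)$, so that $0\le\Psi\le J$. For $0<x<x'$, put

$$
Y_1:=\int_x^{x'}u,\qquad Y_2:=x\,(u(x)-u(x'))+\int_x^{x'}(u(t)-u(x'))\,dt .
$$

Then $Y_1+Y_2=\Psi(x')-\Psi(x)$. By monotonicity of $u$, we have $t\,(u(t)-u(x'))\le Y_2$ for $t\in[x,x']$. Therefore

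$$
\delta(x^2,x'^2)=\int_x^{x'}2t\,\big(u(t)^2-u(x')^2\big)\,dt\le4Y_1Y_2\le\big(\Psi(x')-\Psi(x)\big)^2 .
$$

Given $\lambda_i$, set $\lambda_{i+1}=0$ if $\delta(0,\lambda_i)\le\epsilon^2$. Otherwise, by continuity, choose $\lambda_{i+1}\in(0,\lambda_i)$ with $\delta(\lambda_{i+1},\lambda_i)=\epsilon^2$. Each step of the second kind decreases $\Psi(\sqrt\lambda)$ by at least $\epsilon$. Hence $K\le1+J/\epsilon$. □

## B. Bounds for Other Problems

**Seminorm penalties:** Let $g$ be a seminorm, and let $\Pi$ be the orthogonal projection onto $X(\ker g)$. We first minimize over the component of $\beta$ in $\ker g$. The fit is then $\Pi y$ plus the fit of the problem with design $(I-\Pi)X$, response $(I-\Pi)y$, and the norm $g$ on $(\ker g)^\perp$. Hence

$$
L\le\sqrt{2\pi\operatorname{rank}(X)}\,\|(I-\Pi)y\|.
$$

This covers unpenalized intercepts, the generalized Lasso, and total variation denoising on any finite graph.

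**Gradient flow of a norm:** Let $h$ be a norm on $\mathbb R^n$. By Brézis (1973, Chapter III), there is a unique Lipschitz curve with $x(0)=y$ and $\dot x\in-\partial h(x)$ almost everywhere, and it satisfies $\frac{d}{d\lambda}h(x(\lambda))=-\|\dot x(\lambda)\|^2$ almost everywhere.

**Theorem 13.** *The length of this curve is at most $\sqrt{2\pi n}\,\|y\|$.*

**(Proof)** Put $\mu_\lambda:=x(\lambda)$ and $G(\lambda):=h(x(\lambda))$, so that $\mu_0=y$. The Cauchy–Schwarz inequality gives Proposition 1(a). By homogeneity, $\frac{d}{d\lambda}\|x\|^2=-2G$. Since $h$ is bounded below by a positive multiple of $\|\cdot\|$, the curve reaches $0$ in finite time, and Proposition 1(b) follows.

The vector $\mu_0-\mu_a$ is an integral over $[0,a]$ of subgradients $\xi$ of $h$, each of which satisfies $|\xi^\top\mu_b|\le h(\mu_b)$. Hence $|\mu_b^\top(\mu_0-\mu_a)|\le aG(b)$. The proofs of Lemma 2, Theorems 3 and 4, and the upper bound in Theorem 5 use only these three properties and $m\le n$. □
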